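# DESIGN-ADAPTIVE AUTOREGRESSION WITHOUT REGENERATION: A SHARP THRESHOLD AT THE UNIT ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate $m(x)$ from $T$ transitions of $X_t=m(X_{t-1})+e_t$ in a separable Hilbert space. The map $m$ is $L$-Lipschitz, the innovations are i.i.d. and centered with variance at most $\sigma^2$, and $L,\sigma$ are known. No mixing, irreducibility, recurrence or density is assumed. The error is standardized by Guerre's design-adaptive random rate. If $L\le1$, the standardized minimax risk lies between two positive universal constants for every $T$. For fixed $L>1$ it has order $\sqrt{\log\log T}$, even on the real line. In dimension at least two, its order is $\sqrt{\log\log(e^e+T\min\{1,(L-1)_+\})}$ for all $L$ and $T$. The upper bound comes from a finite-sample theorem for Markov processes, in which a coupling of nearby trajectories replaces regeneration.

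*AMS subject classifications.* Primary 62M10; Secondary 62G08, 60J05.

*Key words and phrases.* Nonparametric autoregression, Design-adaptation, Random rate, Non-irreducible Markov process, Unit root.

## 1. Introduction

The accuracy of a local smoother depends on how often the regressor comes close to the estimation point. For a time series which may be nonstationary, this frequency is unknown. Guerre (2000, 2004) therefore proposed to balance bias and variance on the observed design. This gives an observable random rate $R_T$, whose inverse is the order of the minimax error in a Gaussian regression with the same design held fixed. Guerre (2004) proved that $R_T$ is attainable and optimal over a class of recurrent Hilbert-valued Markov processes. His aim was to free nonparametric autoregression from dependence conditions.

A strong dependence condition remains in that class. It is a minorization over the estimation domain, under which the successive values in the domain are geometrically $\Phi$-mixing. Moreover, his condition (3.1) asks the minorizing probability to give uniformly positive mass to the balls of any given radius centered in an open set. In infinite dimension an open set contains infinitely many disjoint balls of equal radius, so the class is then empty. It is thus unsettled whether the random rate is attainable for the autoregression model itself.

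Other approaches leave this question open too. Yakowitz (1993) and Karlsen and Tjøstheim (2001) assume Harris recurrence, and the self-normalized inequalities of Banerjee and Alquier (2026) assume regeneration. The local time approach of Wang and Phillips (2009) and Duffy (2017) treats linear regressors whose innovations have a smooth law. Ango Nze, Bühlmann and Doukhan (2002) allow non-mixing processes, provided they are stationary and weakly dependent. The closest work is Delattre and Gaïffas (2011), who assume only sub-Gaussian martingale errors. Their estimator also adapts to smoothness, and their random rate contains a logarithmic factor. In the opposite direction, sampling rules that depend on the past are known to reduce accuracy, see Farrell (1964) and, for kernel regression, Hu and Simchi-Levi (2026). These results do not say which rules an autoregression can produce.

This paper determines when $R_T$ is attainable over Lipschitz autoregressions with i.i.d. innovations, and how much is lost when it is not. There are three contributions.

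First, if $L\le1$, a local average attains $R_T$ with a universal constant. This holds in every dimension, for every sample size and for every innovation law with finite variance. It follows from a general theorem which also covers contraction on average and some expanding maps with degenerate noise.

Second, if $L>1$ is fixed, no estimator attains $R_T$ uniformly, even for scalar series. The loss has exact order $\sqrt{\log\log T}$.

Third, in dimension at least two we find the order of the loss for every $L$ and $T$. It stays bounded if and only if $T(L-1)$ is bounded above. The random rate therefore survives in the local-to-unity region of Phillips (1987) and is lost in the mildly explosive region of Phillips and Magdalinos (2007).

Section 2 describes the estimator and the main idea. Section 3 states the assumptions and results. Section 4 computes the order of $R_T$ in two examples. The theorems are proved in Appendix A and the propositions in Appendix B.

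## 2. Design-adaptation without regeneration: an overview

Let $(\mathcal X,\|\cdot\|)$ be a nonzero separable real Hilbert space and fix $x\in\mathcal X$. We observe $X_0,\dots,X_T$, where $X_t=m(X_{t-1})+e_t$. Let $B(b)$ be the closed ball with center $x$ and radius $b$. For $L,\sigma>0$, the bandwidth and rate of Guerre (2004) are given by

$$N_T(b)=\sum_{t=0}^{T-1}\mathbb I(X_t\in B(b)),\qquad \widehat b_T=\min\{b>0:\ L^2b^2N_T(b)\ge\sigma^2\},\qquad R_T=\frac1{L\widehat b_T}.\tag{2.1}$$

The following models need not satisfy any minorization condition.

**Example 1: linear models.** Let $X_t=\mathsf AX_{t-1}+e_t$ with i.i.d. innovations and $\sup_t\|\mathsf A^t\|<\infty$. This includes the non-mixing autoregression of Andrews (1984), random walks with singular steps, and functional autoregressions with unit roots.

**Example 2: nonlinear models of order $d$.** Let $W_t=\mu(W_{t-1},\dots,W_{t-d})+\varepsilon_t$ with i.i.d. innovations, where $|\mu(y)-\mu(y')|\le\max_i|y_i-y_i'|$. Take $X_t=(W_t,\dots,W_{t-d+1})$. Two trajectories driven by the same innovations stay within $\sqrt d$ times their initial distance.

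**Example 3: finitely many unstable directions.** The map $m$ may expand a finite-dimensional component in which the innovation has a smooth density. It contracts the remaining component, which may receive no noise.

The difficulty is that $\widehat b_T$ chooses among about $\log T$ dyadic scales. The process may stop visiting the vicinity of $x$ exactly when the averaged errors at the current scale are unusually large. The bandwidth then selects this scale.

Our estimator $\widehat m_T(x;\kappa,\ell)$ is designed against this selection. It depends on $\kappa\ge1$ and on an odd integer $\ell=2h-1\ge1$.

1. Set $b_j=2^{-j}\sigma/L$ for $j\in\mathbb Z$. Let $\hat\jmath$ be the largest $j$ with $N_T(b_j)\ge4^j$. Then $\widehat b_T\le b_{\hat\jmath}<2\widehat b_T$.
2. Discard the observations preceding the first visit to $B(b_{\hat\jmath})$. List the remaining dates $t<T$ with $X_t\in B(\kappa b_{\hat\jmath})$. Keep the first $2^{\hat\imath}$ of them, with the integer $\hat\imath$ as large as possible.
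3. If $2^{\hat\imath}<\ell$, average the corresponding responses $X_{t+1}$. Otherwise compute their means over $\ell$ consecutive blocks of length $\lfloor2^{\hat\imath}/\ell\rfloor$. Return the first block mean which minimizes the distance to its $h$-th nearest block mean, itself included.

For $\ell=1$ this is a local average. The rule for $\ell>1$ is the median of means of Nemirovski and Yudin (1983), see also Hsu and Sabato (2016).

To see the purpose of Step 2, suppose that $m$ is 1-Lipschitz. Once the process has entered $B(b)$, it can be coupled to stay within $2b$ of a trajectory started at any other point of $B(b)$. Its visits to $B(3b)$ are then at least as numerous as the visits of that trajectory to $B(b)$. So if the process had a real chance of reaching a much finer scale, the enlarged ball is likely to contain enough observations to remove the noise. Only a bounded number of scales can then do much harm.

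## 3. Assumptions and main results

### 3.1. Assumptions

**Definition 1.** $\mathcal P(L,\sigma)$ is the class of distributions of $X_t=m(X_{t-1})+e_t$ such that $m:\mathcal X\to\mathcal X$ is $L$-Lipschitz and the $e_t$ are i.i.d., independent of $X_0$, with $\mathbb Ee_t=0$ and $\mathbb E\|e_t\|^2\le\sigma^2$. The laws of $X_0$ and $e_t$ are otherwise arbitrary.

The upper bound is proved in a wider setting. It allows martingale errors and a separate response $Y_t$, which then replaces $X_t$ as the response in Step 3.

**Assumption R.** $\{X_t\}$ is a time-homogeneous Markov process with respect to a filtration $\{\mathcal F_t\}$. The response $Y_t=m(X_{t-1})+e_t$ is $\mathcal F_t$-measurable, with values in a separable Hilbert space, and

$$\mathbb E[e_t|\mathcal F_{t-1}]=0,\qquad \mathbb E[\|e_t\|^2|\mathcal F_{t-1}]\le\sigma^2,\qquad \|m(y)-m(x)\|\le L\|y-x\|\ \text{ for all }y.$$

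**Definition 2.** Let $\kappa\ge1$ and $H\in\{1,2,\dots,\infty\}$. The process is *$(\kappa,H)$-stable at $x$* if the following holds for every $\beta\in(0,1]$, with $b=\beta\sigma/L$. For all $y,y'\in B(b)$, the trajectories $\{X_t\}$ and $\{X'_t\}$ started at $y$ and $y'$ have a coupling such that

$$\mathbb P\Big(\#\{t<H:\ X'_t\in B(b),\ X_t\notin B(\kappa b)\}>\kappa\beta^{-2}\Big)\le\kappa\beta^{1/\kappa}.$$

The two trajectories need not meet or approach each other. The next proposition covers Examples 1 to 3.

**Proposition 1.** *Let $X_t=F_t(X_{t-1})$ for i.i.d. random maps $F_t$, and write $F_{1:t}=F_t\circ\dots\circ F_1$.*

*(a) If $F_{1:t}$ is almost surely $\Lambda$-Lipschitz for all $t<H$, with $\Lambda\ge1$, the process is $(1+2\Lambda,H)$-stable. In particular, every process in $\mathcal P(L,\sigma)$ is $(7,H)$-stable, with $H=\infty$ if $L\le1$ and $H=\lceil1/(L-1)\rceil$ if $L>1$.*

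*(b) If $\sum_{t\ge0}\mathbb E\|F_{1:t}(y)-F_{1:t}(y')\|^p\le\Lambda\|y-y'\|^p$ for some $p>0$ and all $y,y'$, the process is $(\kappa,\infty)$-stable with $\kappa=\kappa(p,\Lambda)$.*

*(c) Consider a process in $\mathcal P(L,\sigma)$ on $\mathcal X=\mathbb R^q\times\mathcal X_2$ whose innovation has two independent components. Suppose that the first has a density $\varphi$ with $\int|\varphi(u+a)-\varphi(u)|du\le\Lambda\|a\|^p$ for some $p>0$. Suppose also that the second component of $m$ is $\rho$-Lipschitz in its second argument, with $\rho<1$. Then the process is $(\kappa,\infty)$-stable with $\kappa=\kappa(L,\sigma,p,\Lambda,\rho)$.*

Condition (b) is a contraction on average, as in Diaconis and Freedman (1999). The coupling in (c) is a standard one for degenerate noise, see Hairer, Mattingly and Scheutzow (2011).

### 3.2. Main results

The first result gives the deterministic order of $R_T$ for non-expansive maps. It plays the role of Theorem 1 in Guerre (2004). Define

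$$U_T(b)=\sum_{t=0}^{T-1}\mathbb P(X_t\in B(b)),\qquad b_T^*=\min\{b>0:\ L^2b^2U_T(b)\ge\sigma^2\},\qquad r_T=\frac1{Lb_T^*}.$$

**Theorem 1.** *Consider a process in $\mathcal P(L,\sigma)$ with $m$ 1-Lipschitz and $X_0=x$. For all $T\ge1$ and $z\ge3$,*

$$\mathbb P(R_T<r_T/z)\le z^{-2}\qquad\text{and}\qquad\mathbb P(R_T>zr_T)\le z^{-2}.$$

*Moreover, $r_T\to\infty$ if and only if*

$$\sum_{t\ge0}\mathbb P(X_t\in B(b))=\infty\quad\text{for every }b>0.\tag{3.1}$$

For other initial distributions, $R_T$ need not have a deterministic order. The next theorem does not require one.

**Theorem 2.** *Let Assumption R hold, with any initial distribution, and let the process be $(\kappa,H)$-stable at $x$. Set $D=\max(1,\lceil T/H\rceil)$, and let $\ell$ be the smallest positive odd integer with $\ell\ge3\log\log(eD)$. There is a constant $C$, depending only on $\kappa$, such that for all $T\ge1$ and $z\ge4$,*

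$$\mathbb P\Big(R_T\|\widehat m_T(x;\kappa,\ell)-m(x)\|>6\kappa+6z\sqrt\ell\Big)\le\frac{C\log z}{z^2},\qquad \mathbb E\big[R_T\|\widehat m_T(x;\kappa,\ell)-m(x)\|\big]\le C\sqrt\ell .$$

If $H\ge T$, then $\ell=1$ and the local average attains $R_T$. Since $R_T$ is observed, the theorem also gives finite-sample confidence balls.

The rate $R_T$ is optimal at individual processes, as in Theorem 4 of Guerre (2004), and now in any dimension. Below, $\widetilde m$ ranges over all estimators based on $X_0,\dots,X_T$.

**Theorem 3.** *Let $\mathbb P_0\in\mathcal P(L,\sigma)$ have $X_0=x$ and an $L_0$-Lipschitz map, with $L_0\le1$ and $L_0<L$. Suppose that $e_t=sg_tv+e_t'$, where $s>0$, $\|v\|=1$, and $g_t$ is standard normal and independent of $e'_t$. For every $T$ there is a $\mathbb P_1\in\mathcal P(L,\sigma)$, with the same innovation law and the same map outside $B(b^*_T)$, such that*

$$\inf_{\widetilde m}\max_{\mathbb P\in\{\mathbb P_0,\mathbb P_1\}}\mathbb E\big[R_T\|\widetilde m-m(x)\|\big]\ge\frac1{16}\min\Big(1-\frac{L_0}L,\ \frac s\sigma\Big).$$

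*If (3.1) fails under $\mathbb P_0$, there is a fixed $\mathbb P_1\in\mathcal P(L,\sigma)$ such that no estimator of $m(x)$ is consistent under both $\mathbb P_0$ and $\mathbb P_1$.*

Under (3.1), Theorems 1 and 2 give consistency. For these processes, recurrence is thus necessary as well as sufficient, in line with a conjecture in Section 3.2 of Guerre (2004).

The next result shows that the factor $\sqrt\ell$ in Theorem 2 cannot be avoided. Set

$$\Delta=\Delta(T,L)=T\min\{1,(L-1)_+\}.$$

**Theorem 4.** *(i) If $\dim\mathcal X\ge2$ and $\Delta$ exceeds a universal constant, then*

$$\inf_{\widetilde m}\sup_{\mathbb P\in\mathcal P(L,\sigma)}\mathbb P\Big(R_T\|\widetilde m-m(x)\|\ge\tfrac18\sqrt{\log\log\Delta}\Big)\ge\frac1{100}.$$

*(ii) In any dimension, for fixed $L>1$ and $T\ge T_0(L)$, the same bound holds with $\log\log T$ in place of $\log\log\Delta$.*

These results combine into our main conclusion.

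**Corollary 1.** *Let $\mathcal R_T(L)=\inf_{\widetilde m}\sup_{\mathbb P\in\mathcal P(L,\sigma)}\mathbb E[R_T\|\widetilde m-m(x)\|]$. There are universal constants $c,C>0$ with the following properties.*

*(i) If $\dim\mathcal X\ge2$, then for all $T\ge1$ and $L,\sigma>0$,*

$$c\sqrt{\log\log(e^e+\Delta)}\ \le\ \mathcal R_T(L)\ \le\ C\sqrt{\log\log(e^e+\Delta)}.$$

*(ii) In any dimension, $c\le\mathcal R_T(L)\le C$ for all $T$ if $L\le1$. If $L>1$ and $T\ge T_0(L)$, then $c\le\mathcal R_T(L)/\sqrt{\log\log T}\le C$.*

The least favorable processes in Theorem 4 depend on $T$ and have discrete innovations. Some irregularity is needed, by Proposition 1-(c). On the real line we do not determine the order of the loss when $L$ tends to 1 and $\Delta\to\infty$. We also make no claim about Guerre's unmodified estimator, nor that every minorized process is stable.

## 4. Examples of random rates

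Theorem 1 reduces the order of $R_T$ to the marginal laws of the process. In both examples below, $X_0=x=0$, $L=1$ and $\sigma^2=\mathbb E\|e_t\|^2$.

**Proposition 2.** *(i) Let $X_t=X_{t-1}+\xi_t+\alpha\xi_t'$, where $\alpha\in(0,1)$ is irrational and the $\xi_t,\xi'_t$ are independent, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. If $\alpha$ is badly approximable, then $r_T\asymp T^{1/6}$. If $\alpha$ is a Liouville number, then $\limsup_T\log r_T/\log T=1/4$.*

*(ii) Let $\mathcal X=\mathbb R^q\times L^2[0,1]$ and $m(u,w)=(u,aw)$ with $|a|<1$. Let $e_t$ consist of a standard normal vector and an independent Brownian motion. Then $r_T\asymp\sqrt{\log T}$ if $q\le1$, $r_T\asymp\sqrt{\log\log T}$ if $q=2$, and $r_T$ is bounded if $q\ge3$.*

The walk in (i) returns exactly to its starting point only about $\log T$ times. Its polynomial rate comes from approximate returns, whose frequency depends on the arithmetic of $\alpha$. The process in (ii) is a functional time series with $q$ stochastic trends. The same local average attains all these rates, without knowledge of $\alpha$ or $a$.

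## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Additional notation

Let $\mathbb P_y$ be the law of the process started at $y$, and set

$$G_s(b)=\sup_{y\in B(b)}\mathbb E_yN_s(b),\qquad s\ge1.$$

Then $1\le G_s(b)\le s$, and $G_s(b)$ is nondecreasing in $s$ and in $b$. The strong Markov property at the first visit to $B(b)$ gives $\mathbb E_yN_s(b)\le G_s(b)$ for every $y\in\mathcal X$. Hence $G_s(b)$ is subadditive in $s$. The constants $c,C$ may change from line to line.

We use the theorem of Kirszbraun (1934): an $L$-Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has an $L$-Lipschitz extension to $\mathbb R^d$.

For Theorem 4, let $K$ be a large integer and set

$$\theta_0=n_0=0,\qquad\theta_k=K^{-k},\quad n_k=\lceil4\log K\rceil K^{2k}\quad(1\le k\le K),\qquad\delta=\theta_K,\quad n=n_K.$$

Note that $\delta\ge n^{-1/2}$. Let $\nu$ be the probability on $\delta\mathbb Z$ with $\nu(u)$ proportional to $e^{-u^2/2}$. For $\theta\in\delta\mathbb Z$,

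$$\nu(u-\theta)/\nu(u)=\exp(\theta u-\theta^2/2).\tag{A.1}$$

So if $g$ has law $\nu$, then $\mathbb Ee^{\theta g}=e^{\theta^2/2}$ for such $\theta$. Since $\mathbb Z\subset\delta\mathbb Z$, this gives $\mathbb Eg^2\le2(\mathbb E\cosh g-1)<1.3$, and $\mathbb P(|g|>a)\le2e^{-a^2/2}$ for positive integers $a$.

### A.2. Intermediate results

The first lemma combines a renewal inequality, in the spirit of Chen (1999), with a comparison of balls like the one used for random walks by Chung and Fuchs (1951). See Peigné and Woess (2011) for the qualitative recurrence theory of non-expansive systems.

**Lemma A.1.** *Let $1\le s\le T$, $k\ge0$ and $b=\beta\sigma/L>0$.*

*(i) For any homogeneous Markov process, $\inf_{y\in B(b)}\mathbb P_y(N_s(b)\le k)\le k/G_s(b)$.*

*(ii) If the process is $(\kappa,H)$-stable, then for every $y\in B(b)$,*

$$\mathbb P_y(N_s(\kappa b)\le k)\le\frac{D(k+\kappa\beta^{-2})}{G_s(b)}+\kappa\beta^{1/\kappa}.$$

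*Proof.* (i) We may take $k$ to be an integer. The $(k+1)$-th visit to $B(b)$ occurs before $s$ exactly when $N_s(b)>k$. The strong Markov property at this visit gives

$$\mathbb E_yN_s(b)\le k+\mathbb P_y(N_s(b)>k)\,G_s(b).$$

Take the supremum over $y\in B(b)$ and divide by $G_s(b)$.

(ii) The bound is trivial if $\beta>1$. Otherwise let $s'=\min(s,H)$. For every $y'\in B(b)$, Definition 2 gives

$$\mathbb P_y(N_s(\kappa b)\le k)\le\mathbb P_{y'}\big(N_{s'}(b)\le k+\kappa\beta^{-2}\big)+\kappa\beta^{1/\kappa}.$$

Take the infimum over $y'$, apply (i), and use $G_s(b)\le DG_{s'}(b)$. $\square$

The second lemma adapts the sequential testing argument of Farrell (1964). Let $Z_1,Z_2,\dots$ be i.i.d. with law $\nu$, and set $\mathcal L_k(i)=\sum_{j\le i}(\theta_kZ_j-\theta_k^2/2)$. Define

$$\zeta_k=\inf\{i\in(n_{k-1},n_k]:\ \mathcal L_k(i)-\mathcal L_k(n_{k-1})\ge\log K\},\qquad\zeta=\min(\zeta_1,\dots,\zeta_K,n),$$

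with $\inf\emptyset=\infty$.

**Lemma A.2.** *The events $E_k=\{\zeta=\zeta_k\ge n_k/8,\ \mathcal L_k(\zeta)\ge\log K-1\}$ are disjoint, and $\sum_{k=1}^K\mathbb P(E_k)\ge1/24$ for $K$ large enough.*

*Proof.* The events are disjoint because $\zeta\in(n_{k-1},n_k]$ on $E_k$. All $o(1)$ terms below are uniform in $k$ as $K\to\infty$.

Suppose first that the $Z_i$ have law $\nu(\cdot-\theta_k)$. Then $\mathcal L_k(i)-\mathcal L_k(n_{k-1})$ is the sum of the drift $\theta_k^2(i-n_{k-1})/2$ and of a martingale whose variance at $n_k$ is $O(\log K)$. By Kolmogorov's inequality, the martingale stays within $\frac12\log K$ of zero with probability $1-o(1)$. The drift is less than $\frac12\log K$ for $i\le n_k/8$, and exceeds $\frac32\log K$ at $n_k$. All increments are at most 2, except with probability $2n_k\exp(-K^{2k}/2)=o(1)$. So with probability $1-o(1)$ we have $n_k/8\le\zeta_k\le n_k$, with an overshoot of at most 2.

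Return now to the law $\nu$. The change of measure (A.1), applied to the $k$-th block up to $\zeta_k$, gives

$$\mathbb P(n_k/8\le\zeta_k\le n_k)\ge\frac{1-o(1)}{e^2K},\qquad\mathbb P(\zeta_k<\infty)\le\frac1K.$$

The $\zeta_k$ are independent and $(1-1/K)^{K-1}\ge1/e$. Hence $\sum_k\mathbb P(\zeta=\zeta_k\ge n_k/8)\ge e^{-3}-o(1)$.

Finally, $\theta_k^2n_{k-1}=O(K^{-2}\log K)$, so Chebyshev's inequality gives $\sum_k\mathbb P(\mathcal L_k(n_{k-1})<-1)=o(1)$. The lemma follows since $e^{-3}>1/24$. $\square$

The third lemma shows that this stopping rule can be computed without any expansion. Let $\mathcal A=\delta\mathbb Z\cap[-n,n]$. Call a word $\omega=(z_1,\dots,z_i)\in\mathcal A^i$ *live* if $\zeta>i$ when $(Z_1,\dots,Z_i)=\omega$. The empty word is live, and the number $M$ of live words is at most $(3n^2)^n$. For $L>1$ set

$$\eta=1/(Ln^3),\qquad\epsilon=\eta/M.$$

Number the live words from 1 to $M$. Give the word $\omega$ with number $a$ and length $i$ the code $[\omega]=a\epsilon^{i+1}$. Let $\mathcal C\subset(0,\eta]$ be the set of codes, and $w_0$ the code of the empty word. For $u\in\mathcal A$ define

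$$\Phi([\omega],u)=[\omega u]\ \text{ if $\omega u$ is live},\qquad\Phi([\omega],u)=-\epsilon^{n+1}\ \text{ otherwise}.$$

**Lemma A.3.** *For $K$ large enough, the codes are distinct, $|\Phi|\le\eta$, and $|\Phi(w,u)-\Phi(w',u')|\le\max(|w-w'|,|u-u'|)$ on $\mathcal C\times\mathcal A$.*

*Proof.* A live word $\omega$ has length $i<n$, so $|\Phi([\omega],u)|\le M\epsilon^{i+2}=\eta\epsilon^{i+1}$. Take two distinct live words, the shorter having length $i$. Their codes differ by at least $(1-\eta)\epsilon^{i+1}$, and their images by at most $2\eta\epsilon^{i+1}$. For one word and two distinct letters, the images differ by at most $2\eta\le\delta$. $\square$

### A.3. Proofs of the theorems

#### A.3.1. Proof of Theorem 1

Start two trajectories at $x$ and at $y'\in B(b)$, with the same innovations. They stay within $b$ of each other, so $\mathbb P_x(N_T(3b)\le k)\le\mathbb P_{y'}(N_T(b)\le k)$. Lemma A.1-(i) and $G_T(b)\ge U_T(b)$ give

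$$\mathbb P_x(N_T(3b)\le k)\le k/U_T(b).\tag{A.2}$$

Since $U_T$ is nondecreasing and right-continuous,

$$U_T(b_T^*-)\le\sigma^2r_T^2\le U_T(b_T^*).\tag{A.3}$$

If $R_T<r_T/z$, then $N_T(3b^*_T)\le N_T(zb^*_T)<\sigma^2r_T^2/z^2$. By (A.2) and (A.3), this has probability at most $z^{-2}$. If $R_T>zr_T$, then $N_T(b_T^*/z)\ge z^2\sigma^2r_T^2$. By Markov's inequality and (A.3), this also has probability at most $z^{-2}$.

Under (3.1), $b^*_T\le b$ eventually for every $b>0$. If instead $U_\infty(b)<\infty$ for some $b$, then $b_T^*\ge\min\{b,\sigma/(L\sqrt{U_\infty(b)})\}$ for all $T$. $\square$

#### A.3.2. Proof of Theorem 2

Let $\tau_j=\inf\{t\ge0:X_t\in B(b_j)\}$, and let $N'_j$ be the number of visits to $B(\kappa b_j)$ during $[\tau_j,T)$. On $\{\hat\jmath=j,\hat\imath=i\}$,

$$\tau_j<T,\qquad N_T(b_j)\ge4^j,\qquad2^i\le N'_j<2^{i+1}.\tag{A.4}$$

Since $N_j'\ge N_T(b_j)$, only pairs with $i\ge0$ and $r:=i-2j\ge0$ can occur.

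*Step 1. The error at a fixed scale.* Fix such a pair. Let $t_1=\tau_j<t_2<\dots$ be the visits to $B(\kappa b_j)$ from $\tau_j$ on. The variables $e_{t_k+1}\mathbb I(t_k<T)$ are martingale differences: given $\mathcal F_{t_k\wedge T}$, they have mean zero and second moment at most $\sigma^2$. Call a block *bad* if the mean of these variables over it has norm larger than $z\sqrt\ell\,\sigma2^{-j}$.

If $2^i<\ell$, let $A_{ji}$ be the event that the single block of length $2^i$ is bad. Then $\mathbb P(A_{ji})\le2^{-r}/(z^2\ell)$. There are at most $\ell$ such values of $i$, so these pairs contribute at most $2/z^2$ in total.

If $2^i\ge\ell$, let $A_{ji}$ be the event that at least $h$ of the $\ell$ blocks are bad. Each block has length at least $2^i/(2\ell)$. Given the past at its first date, it is therefore bad with probability at most $2^{1-r}/z^2$. Successive conditioning and $\binom\ell h\le4^h$ give

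$$\mathbb P(A_{ji}|\mathcal F_{\tau_j\wedge T})\le p_r:=(2^{3-r}/z^2)^h\le2^{-(r+1)h}.\tag{A.5}$$

The bias of every block mean is at most $\kappa Lb_j=\kappa\sigma2^{-j}$. Put $u=(\kappa+z\sqrt\ell)\sigma2^{-j}$ and suppose that $A_{ji}$ fails. If $2^i<\ell$, the error is at most $u$. Otherwise, at least $h$ block means lie within $u$ of $m(x)$. The selected mean then has $h$ block means within distance $2u$. These two sets of blocks intersect because $2h>\ell$, so the error is at most $3u$.

Since $R_T<2^{\hat\jmath+1}/\sigma$, the probability in the theorem is at most

$$\frac2{z^2}+\sum_{(j,i):\,2^i\ge\ell}\mathbb P(\hat\jmath=j,\ \hat\imath=i,\ A_{ji}).\tag{A.6}$$

*Step 2. The probability of selecting a scale.* On $\{\tau_j<T\}$ define the $\mathcal F_{\tau_j}$-measurable variable

$$\gamma_j=4^{-j}G_{T-\tau_j}(b_j).$$

We have $\tau_{j+1}\ge\tau_j$, and $G$ is monotone in both arguments. Hence, on every path,

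$$\gamma_{j+1}\le\gamma_j/4\qquad\text{whenever }\tau_{j+1}<T.\tag{A.7}$$

Condition on $\mathcal F_{\tau_j}$, on the event $\{\tau_j<T\}$. By Markov's inequality, $N_T(b_j)\ge4^j$ has probability at most $\gamma_j$. By Lemma A.1-(ii) with $\beta=2^{-j}$, the event $N'_j<2^{i+1}=2^{r+1}4^j$ has probability at most $D_r/\gamma_j+\kappa2^{-j/\kappa}$, where $D_r=D(2^{r+1}+\kappa)$. Combining these bounds with (A.4) and (A.5) gives

$$\mathbb P(\hat\jmath=j,\hat\imath=i,A_{ji})\le\mathbb E\big[\mathbb I(\tau_j<T)\min(p_r,\gamma_j,D_r/\gamma_j)\big]+\min(p_r,\kappa2^{-j/\kappa}).\tag{A.8}$$

*Step 3. Summation.* Fix $r$ and sum (A.8) over $j\ge-r/2$.

We sum the first term inside the expectation, using (A.7). The indices with $\gamma_j\le p_r$ contribute at most $4p_r/3$. So do the indices with $\gamma_j\ge D_r/p_r$. At most $1+\log_4(D_r/p_r^2)$ indices remain, and each contributes at most $p_r$.

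For the second term, at most $1+r/2+\kappa\log_2(\kappa/p_r)$ indices satisfy $\kappa2^{-j/\kappa}>p_r$. The others contribute at most $p_r/(1-2^{-1/\kappa})$ in total.

By (A.5), $r+1\le\log_2(1/p_r)$. The sum over $j$ is therefore at most $Cp_r\log(D/p_r)$, with $C=C(\kappa)$. Since $p_r=2^{-rh}p_0$, the sum in (A.6) is at most

$$Cp_0\log(D/p_0)\le\frac C{z^2}\,2^{-h}(\log D+h\log z),$$

where we used $p_0\le2^{1-h}\cdot8/z^2$. The choice of $\ell$ gives $2^h\ge\log(eD)$, which proves the probability bound. Integrating over $z$ gives the bound on the expectation. $\square$

#### A.3.3. Proof of Theorem 3

Let $m_0$ be the map of $\mathbb P_0$, let $a=\min(L-L_0,Ls/\sigma)$, and set

$$m_1(y)=m_0(y)+a\,(b^*_T-\|y-x\|)_+\,v.$$

This map is $L$-Lipschitz. Shifting the innovation by $\theta v$ gives a Kullback–Leibler divergence of at most $\theta^2/(2s^2)$. By the chain rule and (A.3), the laws of $(X_0,\dots,X_T)$ satisfy

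$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\frac{a^2(b_T^*)^2U_T(b_T^*-)}{2s^2}\le\frac{a^2\sigma^2}{2s^2L^2}\le\frac12.$$

By Pinsker's inequality, the measure $\mathbb P_0\wedge\mathbb P_1$ has mass at least $1/2$. The triangle inequality and Theorem 1 show that the sum of the two risks is at least

$$ab_T^*\int R_T\,d(\mathbb P_0\wedge\mathbb P_1)\ge ab^*_T\,\frac{r_T}3\Big(\frac12-\frac19\Big)\ge\frac a{8L}.$$

If (3.1) fails, $b_T^*$ decreases to a positive limit. Use this limit in the definition of $m_1$. Then $m_1(x)\ne m_0(x)$, while the total variation distance is at most $1/2$ for all $T$. This rules out consistency under both laws. $\square$

#### A.3.4. Proof of Theorem 4

We construct autoregressions which observe $m(x)$ at rare dates, run the stopping rule $\zeta$ on these observations, and then move away from $x$.

*Step 1. Reduction.* By scaling and translation, we may take $\sigma^2=2$ and choose $x$ freely. We work in a plane or a line, and extend maps to $\mathcal X$ by composing with the orthogonal projection. The innovations need not be centered, since their common mean can be added to all the maps.

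Let $v$ be the first unit vector and $e_t=\xi_tv$. Each date receives an i.i.d. label, independently of an i.i.d. sequence $g_t$ with law $\nu$. At an *ordinary* date, $\xi_t=g_t$. Each other label gives $\xi_t$ a fixed value larger than $n+1$. One such label is the *probe*, which has probability $\pi=2n/T$. Let $t_1<t_2<\dots$ now denote the probe dates. The variables $Z_i=g_{t_i+1}$ are i.i.d. with law $\nu$, and they define $\zeta$ and the events $E_k$.

In Steps 3 and 4 we choose the labels so that $\mathbb E\xi_t^2\le2$. We also construct a fixed $X_0$ and $L$-Lipschitz maps $m_0,\dots,m_K$ with $m_k(x)=m_0(x)+\theta_kv$. On an event $\Omega_0$ of probability $1-o(1)$, the path generated by $m_0$ will have three properties.

- **(S1)** $t_n<T$, and for $i\le n$ the date $t_i+1$ is ordinary and $|Z_i|\le n$.
- **(S2)** For $i\le\zeta$, $\|X_{t_i}-x\|\le\eta$ and $m_k(X_{t_i})=m_0(X_{t_i})+\theta_kv$ for all $k$.
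- **(S3)** At all other dates $t<T$, $m_k(X_t)=m_0(X_t)$ for all $k$.

*Step 2. The lower bound from (S1)–(S3).* Let $\mathbb P_k$ be the discrete law of $(X_0,\dots,X_T)$ under $m_k$. Consider a path generated by $m_0$ on $\Omega_0\cap E_k$. The map $m_k$ generates the same path when the innovations $Z_i$, $i\le\zeta$, are replaced by $Z_i-\theta_k$. By (A.1),

$$\mathbb P_k(\text{path})=e^{\mathcal L_k(\zeta)}\,\mathbb P_0(\text{path})\ge\frac Ke\,\mathbb P_0(\text{path}).$$

Also $N_T(\eta)\ge\zeta$ and $\eta\le\sqrt{2/\zeta}/L$. Hence $R_T\ge\sqrt{\zeta/2}$, and $\zeta\ge n_k/8$ gives $R_T\theta_k\ge\frac12\sqrt{\log K}$.

For an estimator $\widetilde m$, let $\mathcal B_k=\{R_T\|\widetilde m-m_k(x)\|\ge\frac14\sqrt{\log K}\}$. On $\Omega_0\cap E_k$, one of $\mathcal B_0$ and $\mathcal B_k$ occurs. For large $K$, Lemma A.2 gives

$$\frac1{25}\le\mathbb P_0(\mathcal B_0)+\frac eK\sum_{k=1}^K\mathbb P_k(\mathcal B_k),\qquad\text{so that}\qquad\max_{0\le k\le K}\mathbb P_k(\mathcal B_k)\ge\frac1{100}.\tag{A.9}$$

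*Step 3. Construction in the plane.* Limits are taken as $\Delta\to\infty$, uniformly in $L$ and $T\ge\Delta$. Let $K$ be the largest integer with $n\le\Delta^{1/6}$, so that $\log K\sim\log\log\Delta$. Put $A=\lceil T^{1/4}\rceil\ge n$. The only labels are ordinary and probe, and a probe has value $8A$. Then $\mathbb E\xi_t^2\le1.3+64\pi A^2\le2$.

Take $X_0=(0,w_0)$ and $x=(8A,w_0)$. Define $m_k$ on three sets as follows.

| Set | Point | Image under $m_k$ |
|---|---|---|
| I | $(u,w)$, $u\in[-A,A]$, $0\le w\le1$ | $(0,w)$ |
| I | $(u,w)$, $u\in[-A,A]$, $-1\le w<0$ | $(0,\max(Lw,-1))$ |
| II | $(3A+u,w)$, $u\in\mathcal A$, $w\in\mathcal C$ | $(0,\Phi(w,u))$ |
| II | $(3A+u,-1/2)$, $u\in[-A,A]$ | $(0,-1/4)$ |
| III | $(8A,w)$, $w\in\mathcal C$ | $(3A+\theta_k,w)$ |
| III | $(8A,-1)$ | $(3A,-1/2)$ |

The map is $L$-Lipschitz on I. It is 1-Lipschitz on II, by Lemma A.3 and $\eta\le1/4$. It is 1-Lipschitz on III, because $\theta_k^2+(w+\frac12)^2\le(w+1)^2$. The sets I and II are at distance at least $A$, and their images are within 2 of each other. The set III is at distance at least $4A$ from the others, and any two images are within $3A+3$. So $m_k$ is $L$-Lipschitz on the union, and we extend it by Kirszbraun's theorem.

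Let $H'=\lceil(n+1)\log(1/\epsilon)/\log L\rceil$. We have $\log(1/\epsilon)\le\log L+Cn\log n$ and $\log L\ge(\log2)\Delta/T$. Hence $H'+2\le Cn^3T/\Delta$. Let $\Omega_0$ be the event on which

- $|g_t|\le A$ for $t\le T$, and $|Z_i|\le n$ for $i\le n$;
- $t_n<T$, and the probes up to date $T$ are more than $H'+2$ apart.

Its complement has probability at most

$$2Te^{-A^2/2}+2ne^{-n^2/2}+O(1/n)+T\pi^2(H'+2)=o(1),$$

the last term being $O(n^5/\Delta)$.

Follow the path of $m_0$ on $\Omega_0$. While the second coordinate is a code, steps in I leave it unchanged. The $i$-th probe takes the process to III, within $\eta$ of $x$. The next state lies in II with $u=Z_i$, and the code is updated by $\Phi$. After the $\zeta$-th probe, the second coordinate becomes $-\epsilon^{n+1}$. At most $H'$ steps in I carry it to $-1$, before the next probe. Each later probe takes it through $-1/2$ and $-1/4$, and it again returns to $-1$ in time.

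The maps $m_k$ differ only in the fifth row of the table, which is used exactly at $t_1,\dots,t_\zeta$. So (S1)–(S3) hold, and (A.9) proves (i).

*Step 4. Construction on the line.* Fix $L>1$ and let $T\to\infty$. Constants may now depend on $L$. Let $K$ be the largest integer with $\log n\le(\log T)^{1/3}$. Then $\log n\sim(\log T)^{1/3}$ and $\log K\sim\frac13\log\log T$.

The code is now stored in the position modulo $\delta$. To carry the stopping signal beyond the range of the ordinary noise, we add a third label, the *boost*, with value $n^4$ and probability $\pi'=n^{-9}$. A probe has value $3n^5$. Then $\mathbb E\xi_t^2\le1.3+9n^{10}\pi+1/n\le2$.

Set $a_0=n^{-2}$. Choose successively $a_{j+1}\in[\sqrt L\,a_j,La_j]$ at distance at least $2a_0$ from $\delta\mathbb Z\setminus\{0\}$. This is possible for large $n$: either the left endpoint is at most $\delta-2a_0$, or the interval is longer than $4a_0$. Stop at the first index $Q$ with $a_Q\ge n^2$. Then $Q=O(\log n)$ and $a_Q\le Ln^2$.

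Take $X_0=w_0$ and $x=3n^5+w_0$. In the following table, $u\in\mathcal A$, $w\in\mathcal C$ and $j^+=\min(j+1,Q)$.

| Cluster | Point | Image under $m_k$ |
|---|---|---|
| (a) | $y\le-2n$ | $L(y+2n)$ |
| (b) | $u+w$ | $w$ |
| (b) | $u-a$, $0<a\le a_0$ | $-\min(La,a_0)$ |
| (c$_j$), $1\le j\le Q$ | $jn^3+u+w$ | $w$ |
| (c$_j$) | $jn^3+u-a_j$ | $-a_0$ if $j<Q$, and $-n^2/2$ if $j=Q$ |
| (d$_j$), $0\le j\le Q$ | $n^4+jn^3+w$ | $j^+n^3+w$ |
| (d$_j$) | $n^4+jn^3-a_j$ | $j^+n^3-a_{j^+}$ |
| (e) | $n^5+u+w$ | $\Phi(w,u)$ |
| (f) | $3n^5+w$ | $n^5+\theta_k+w$ |

We first check that $m_k$ is $L$-Lipschitz within each cluster. This is clear for (a) and (f).

- In (b) and (e), points with different $u$ are at least $\delta-2a_0$ apart, and their images are within $2a_0$. For equal $u$, use the formula in (b) and Lemma A.3 in (e).
- In (c$_j$), only pairs from different rows need checking. If $j<Q$, their distance is $|u'-u+a_j+w|\ge a_0+w$, by the choice of $a_j$ and $2\eta\le a_0$. If $j=Q$, it is at least $n^2-2n\ge n^2/2+w$.
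- In (d$_j$), use $a_{j^+}+w\le L(a_j+w)$.

The clusters are listed in increasing order, so it remains to compare neighbors. Between (d$_j$) and (d$_{j+1}$), the gap is at least $n^3-O(n^2)$ and the images differ by at most $n^3+O(n^2)$. The ratio is below $L$ for large $n$. For all other neighbors, the gap exceeds the distance between the images of its two endpoints. So $m_k$ extends to an $L$-Lipschitz map on $\mathbb R$.

Let $\Omega_0$ be the event that $|g_t|\le n$ for $t\le T$, that $t_n<T$, and that for each $i\le n$:

- the date preceding $t_i$, if any, and the $n^4$ dates following it are ordinary;
- $t_{i+1}-t_i>\sqrt T$;
- a run of $Q$ consecutive boosts is completed within $\sqrt T/2$ dates after $t_i$, and the $n^4$ dates following the first such completion are ordinary.

The labels are extended beyond $T$ for this definition. By the strong Markov property for the labels, the complement of $\Omega_0$ has probability at most

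$$2Te^{-n^2/2}+O(1/n)+Cn\Big[n^4(\pi+\pi')+\pi\sqrt T+\exp\big(-(\pi')^Q\lfloor\sqrt T/(2Q)\rfloor\big)\Big].$$

This is $o(1)$, because $n=T^{o(1)}$ and $(\pi')^Q=\exp(-O(\log^2n))=T^{-o(1)}$.

Follow the values $m_0(X_t)$ on $\Omega_0$. Before stopping, a run of boosts moves a code $w$ through points $jn^3+w$, and the next ordinary date restores $w$. Each probe visits (f) and then (e), which updates the code.

After the $\zeta$-th probe the value is $-\epsilon^{n+1}$. It reaches $-a_0$ within $O(n^2\log n)$ ordinary dates. From there, a run of $j<Q$ boosts leads to $jn^3-a_j$, and the next ordinary date restores $-a_0$. The first run of $Q$ boosts, followed by an ordinary date, leads to $-n^2/2$.

At an ordinary date, a value $y\le-n^2/2$ becomes at most $L(y+3n)\le\sqrt L\,y$. So the value falls below $-n^6$ before the next probe. For $y\le-n^6$ and any label, the next value is at most $L(y+4n^5)\le y$. The path therefore stays in (a) up to date $T$.

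The maps in the table differ only on (f), which is visited exactly at $t_1,\dots,t_\zeta$. So (S1)–(S3) hold, and (A.9) proves (ii), since $1/(4\sqrt3)>1/8$. $\square$

#### A.3.5. Proof of Corollary 1

Proposition 1-(a) gives $\kappa=7$ and $D\le1+\Delta$. Theorem 2 then gives all the upper bounds. Theorem 3, with $m_0\equiv x$ and $e_t=\sigma g_tv$ for standard normal $g_t$, gives $\mathcal R_T(L)\ge1/16$ for all $T$ and $L$. This is the required lower bound when $\Delta$ is below a universal constant. The other lower bounds follow from Theorem 4. $\square$

## APPENDIX B: PROOFS OF PROPOSITIONS 1 AND 2

### B.1. Proof of Proposition 1

Let $y,y'\in B(b)$, so that $\|y-y'\|\le2b$.

(a) Use the same maps for both trajectories. They stay within $2\Lambda b$ of each other for $t<H$, so the set of dates in Definition 2 is empty. In $\mathcal P(L,\sigma)$ we have $L^t\le e$ for $t<H$, and $1+2e<7$.

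(b) Use the same coupling and take $\kappa\ge2$. At each date counted in Definition 2, the trajectories are more than $b$ apart. The expected number of such dates is at most $2^p\Lambda$. By Markov's inequality, the probability in Definition 2 is at most $2^p\Lambda\beta^2/\kappa$, which is small enough when $\kappa$ is large.

(c) Use the same second innovation component, and couple the first components of the two states maximally at each step. As long as these couplings succeed, the distance at date $t\ge1$ is at most $2Lb\rho^{t-1}$. The probability that one of them fails is at most

$$\Lambda(2Lb)^p+\Lambda\sum_{t\ge1}(2L^2b\rho^{t-1})^p=C\beta^p.$$

Take $\kappa=\max(1+2L,C,1/p)$. $\square$

### B.2. Proof of Proposition 2

(i) Write $X_t=S_t+\alpha S'_t$ with two independent lazy walks. For $b<1/2$ let $J_b=\{k\in\mathbb Z:\operatorname{dist}(k\alpha,\mathbb Z)\le b\}$. Then $|X_t|\le b$ exactly when $S'_t\in J_b$ and $S_t$ is the integer nearest to $-\alpha S'_t$. For large $T$, the local limit theorem gives

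$$c\,\#\big(J_b\cap[-\sqrt T,\sqrt T]\big)\le U_T(b)\le1+C\sum_{t=1}^{T-1}t^{-1/2}\,\mathbb P(S'_t\in J_b).$$

By the pigeonhole principle, the cardinality on the left is at least $b\sqrt T/2$.

If $\alpha$ is badly approximable, the points of $J_b$ are at least $c/b$ apart. Since $S'_t$ is unimodal, $\mathbb P(S'_t\in J_b)\le C(b+t^{-1/2})$. Hence $cb\sqrt T\le U_T(b)\le C(b\sqrt T+\log T)$, and $b^*_T\asymp T^{-1/6}$.

For any $\alpha$ we have $U_T(b)\le C\sqrt T$, so $r_T\le CT^{1/4}$. Let $\alpha$ be a Liouville number and $d\ge2$ an integer. There are infinitely many $q$ with $\operatorname{dist}(q\alpha,\mathbb Z)\le q^{-2d}$. For $T=q^{2d}$ and $b\ge T^{-1/2}$, the set $J_b$ contains all multiples of $q$ up to $\sqrt T$. So $U_T(b)\ge cq^{d-1}$, and $r_T\ge cT^{(d-1)/(4d)}$. Let $d\to\infty$.

(ii) For $t\ge1$, the two components of $X_t$ are independent. The first is $\mathcal N(0,tI_q)$. The second has the law of $c_tW$, where $W$ is a Brownian motion and $1\le c_t\le(1-a^2)^{-1/2}$. We use the classical estimate $\log\mathbb P(\|W\|_{L^2}\le b)\sim-1/(8b^2)$ as $b\to0$, see Li and Shao (2001). With $V_T=\sum_{t=1}^{T-1}t^{-q/2}$, it gives

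$$V_Te^{-C/b^2}\le U_T(b)-1\le CV_Te^{-c/b^2},\qquad b\le1.$$

So $r_T\asymp\sqrt{\log V_T}$ if $V_T\to\infty$, and $r_T$ is bounded otherwise. $\square$

## REFERENCES

- ANDREWS, D.W.K. (1984). Non-strong mixing autoregressive processes. *Journal of Applied Probability* **21**, 930–934.
- ANGO NZE, P., P. BÜHLMANN and P. DOUKHAN (2002). Weak dependence beyond mixing and asymptotics for nonparametric regression. *The Annals of Statistics* **30**, 397–430.
- BANERJEE, I. and P. ALQUIER (2026). Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119.
- CHEN, X. (1999). How often does a Harris recurrent Markov chain recur? *The Annals of Probability* **27**, 1324–1346.
- CHUNG, K.L. and W.H.J. FUCHS (1951). On the distribution of values of sums of random variables. *Memoirs of the American Mathematical Society* **6**.
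- DELATTRE, S. and S. GAÏFFAS (2011). Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications* **121**, 2899–2924.
- DIACONIS, P. and D. FREEDMAN (1999). Iterated random functions. *SIAM Review* **41**, 45–76.
- DUFFY, J.A. (2017). Uniformly valid inference in nonparametric predictive regression. arXiv:1509.05017.
- FARRELL, R.H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *The Annals of Mathematical Statistics* **35**, 36–72.
- GUERRE, E. (2000). Design adaptive nearest neighbor regression estimation. *Journal of Multivariate Analysis* **75**, 219–244.
- GUERRE, E. (2004). Design-adaptive pointwise nonparametric regression estimation for recurrent Markov time series. Working paper, Université Paris 6 and CREST.
- HAIRER, M., J.C. MATTINGLY and M. SCHEUTZOW (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields* **149**, 223–259.
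- HSU, D. and S. SABATO (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* **17**, 1–40.
- HU, H. and D. SIMCHI-LEVI (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
- KARLSEN, H.A. and D. TJØSTHEIM (2001). Nonparametric estimation in null recurrent time series. *The Annals of Statistics* **29**, 372–416.
- KIRSZBRAUN, M.D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* **22**, 77–108.
- LI, W.V. and Q.-M. SHAO (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* **19**, 533–597.
- NEMIROVSKI, A.S. and D.B. YUDIN (1983). *Problem complexity and method efficiency in optimization*. Wiley.
- PEIGNÉ, M. and W. WOESS (2011). Stochastic dynamical systems with weak contractivity properties I. *Colloquium Mathematicum* **125**, 31–54.
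- PHILLIPS, P.C.B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika* **74**, 535–547.
- PHILLIPS, P.C.B. and T. MAGDALINOS (2007). Limit theory for moderate deviations from a unit root. *Journal of Econometrics* **136**, 115–130.
- WANG, Q. and P.C.B. PHILLIPS (2009). Structural nonparametric cointegrating regression. *Econometrica* **77**, 1901–1948.
- YAKOWITZ, S. (1993). Nearest neighbor regression estimation for null-recurrent Markov time series. *Stochastic Processes and their Applications* **48**, 311–318.
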